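# Tight Accuracy Exponent for Scheduling Several Hidden Markov Model Sensors at a Time Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $S$-state Markov chain is watched by $L$ conditionally independent sensors. At each instant a feedback policy switches on $K$ of them, and pays a usage cost plus the mean square error of the state estimate. The usual dynamic programming solution treats every set of $K$ sensors as a separate action. This paper determines the price of avoiding that enumeration. For fixed $S$, fixed horizon and bounded stage costs, an $\epsilon$-optimal policy is computed in time polynomial in the input times $\exp\{\epsilon^{-\gamma}\,\mathrm{polylog}(K/\epsilon)\}$, where $\gamma=2(S-1)/(S+2)$. Under the randomized exponential time hypothesis (ETH), no bound of this form holds with a smaller exponent, for any $S\ge2$. The hard instances have horizon two, and their only usage cost is a fixed price for one noiseless sensor.**

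***Index Terms*—Approximation schemes, computational complexity, hidden Markov models, sensor scheduling, stochastic dynamic programming.**

## I. INTRODUCTION

A tracking system with many sensors can often operate several of them at once, though not all. It must then decide, from the measurements collected so far, which group to use next.

Krishnamurthy [12] treated this problem for a hidden Markov model (HMM) with one active sensor. The mean square error is a quadratic function of the information state. He replaced it by a piecewise linear function and applied algorithms for partially observed Markov decision processes (POMDPs). Remark 1 in [12, Sec. II-A] extends the method to several active sensors by enlarging the action set. With $K$ active sensors out of $L$, there are then $\binom LK$ actions. We ask: *If the running time must be polynomial in $L$, with a degree that depends on neither $K$ nor the accuracy $\epsilon$, how must it grow as $\epsilon$ decreases?*

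Uniform interpolation of the quadratic cost needs on the order of $\epsilon^{-(S-1)/2}$ segments. The metric entropy of bounded concave Lipschitz functions on the simplex has the same order [6]. This suggests a running time exponential in $\epsilon^{-(S-1)/2}$. The exponent found here is instead

$$\gamma=\frac{2(S-1)}{S+2}.$$

It is smaller for every $S\ge3$ and never reaches 2. For three and six states, the sizes in the aircraft examples of [12], it equals $4/5$ and $5/4$.

The contributions are the following.

1) Section III gives an algorithm with exponent $\gamma$ for fixed $S$, fixed horizon and bounded stage costs. The number $K$ enters the exponential only through a power of $\log K$. This rests on an exchange theorem: independent random vectors can be sorted into few classes so that replacing *all* terms of a sum by members of their classes barely changes the expectation of a given convex Lipschitz function.

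2) Section IV shows that $\gamma$ is optimal for every $S\ge2$ under randomized ETH. The construction uses the choice between paying for an accurate measurement and doing without it, as in [12, Sec. II-B]. The quadratic cost makes the boundary between these two decisions curved. We use that curvature to make the scheduler compare strings of about $h^{-(S-1)}$ bits through cost differences of about $h^{(S+2)/2}$, where $h$ is small.

*Limitations:* The sensors are conditionally independent, and the weights on the estimation error do not depend on the sensors chosen. The results are asymptotic, with large constants. For fixed $\epsilon$ the algorithm is quasi-polynomial in $K$, and its dependence on the horizon is not claimed to be optimal. The hard instances have exponentially many sensors. The lower bound therefore does not apply to algorithms whose polynomial degree grows with $K$ or $1/\epsilon$.

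*Existing Works:* Grid methods for POMDPs are developed in [15], and costs that are nonlinear in the information state are studied in [3]. Both maximize or minimize over all actions. Satsangi *et al.* [18] select sensor sets greedily, with guarantees that rely on submodularity. Hardness results for observation selection in graphical models and for Kalman filtering appear in [11] and [21]. They do not determine the dependence on the accuracy for a fixed state space.

The closest algorithms are the schemes of Li and Deshpande [13] and Li and Yuan [14] for optimizing the expected utility of a sum of independent random variables. Their running times are polynomials whose degree grows with $1/\epsilon$.

With $d=S-1$, the exponent $\gamma=2d/(d+3)$ is the one that governs approximation of zonoids by zonotopes [5], [16], [19]. Lemma 3.1 adapts the discrepancy method of that literature to arbitrary convex functions, using Dudley's net [8]. The harmonic analysis in Section IV is in the spirit of the lower bound in [5]. We also borrow maximum volume bases [4], the use of volume as a potential in outlier removal [9], and the grouping of a formula into a clique problem [7].

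## II. SIGNAL MODEL AND PROBLEM FORMULATION

### A. Multisensor Scheduling Problem

The chain $X_k$ takes values in the unit vectors $e_1,\dots,e_S$, with transition matrix $A$ and initial law $\pi_0$. Sensor $l\in\{1,\dots,L\}$ has a finite alphabet. In state $e_i$ it outputs $y$ with probability $b_{li}(y)$, and $b_l(y)$ denotes the vector of these probabilities. Given the state sequence, all outputs are independent.

At each time $k=0,\dots,N-1$, a policy $\mu$ uses the past observations to choose a set $u_{k+1}$ of $K$ sensors, which then measure $X_{k+1}$. The likelihood vector $b_u(y)$ of a set $u$ is the entrywise product of those of its members. Let $\pi_k$ be the conditional mean of $X_k$, a point of the probability simplex $\mathcal P$. The cost is

$$J_\mu=\mathbb E\Big\{\sum_{k=0}^{N}\alpha_k\|X_k-\pi_k\|^2+\sum_{k=0}^{N-1}\sum_{l\in u_{k+1}}c_k(X_k,l)\Big\}.\tag{1}$$

We fix the scale as follows. Each $\alpha_k$ lies in $[0,1]$, usage costs are nonnegative, and any $K$ sensors together cost at most 1 in any state at any time. The data are rational, with total length $P$ bits. A policy is $\epsilon$-optimal if its cost is within $\epsilon$ of the minimum.

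Throughout, $d=S-1$, $\|\cdot\|$ is the Euclidean norm, a prime denotes transpose, and $\circ$ denotes the entrywise product. The letter $C$ denotes positive constants that may change from line to line. They depend only on $S$, except in Section IV, where they may also depend on $K$.

### B. Information State Formulation

For $v\in\mathbb R_+^S$, put

$$G(v)=\min_{q\in\mathcal P}\sum_i v_i\|e_i-q\|^2=\|v\|_1-\frac{\|v\|^2}{\|v\|_1},\qquad G(0)=0 .$$

Let $c_k(l)$ be the vector of usage costs of sensor $l$. In terms of unnormalized information states, the dynamic programming recursion is $J_N=\alpha_NG$ and

$$J_k(v)=\min_{|u|=K}\Big[\alpha_kG(v)+\sum_{l\in u}c_k(l)'v+\sum_yJ_{k+1}\big(b_u(y)\circ A'v\big)\Big].\tag{2}$$

The optimal cost is $J_0(\pi_0)$. By induction, each $J_k$ is a minimum of linear functions with coefficients in $[0,W]$, where $W=3N+2$. Any such function is superadditive and $W$-Lipschitz in the $l_1$ norm.

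### C. Main Results

*Theorem 2.1:* Fix $S\ge2$. For the model of Section II-A and $0<\epsilon<1/4$, a deterministic algorithm computes $J_0(\pi_0)$ to within $\epsilon$, together with an $\epsilon$-optimal policy, in time

$$P^{C}\exp\big\{C\,(N^2/\epsilon)^{\gamma}\log^{C}(NK/\epsilon)\big\}.$$

Randomized ETH states that, for some $a_0>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{a_0m})$. By the sparsification lemma [10], this is equivalent to the version that counts variables.

*Theorem 2.2:* Fix $S\ge2$ and assume randomized ETH. For every $a\ge1$ there is a $K$ for which no bounded-error randomized algorithm computes $J_0(\pi_0)$ to within $\epsilon$ in time

$$P^{a}\exp\big\{O\big(\epsilon^{-\gamma}/\log^2(1/\epsilon)\big)\big\}.$$

This holds even when $N=2$, $A=I$, all $\alpha_k=1$, and every sensor is free except for one noiseless sensor, whose price depends on neither state nor time.

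## III. SCHEDULING WITHOUT ENUMERATING SENSOR SETS

The log-likelihood ratios of a sensor set form a sum of independent random vectors in $\mathbb R^d$. Sections III-A to III-C study such sums. Sections III-D and III-E give the algorithm.

### A. Distinguishing Measures by Convex Functions

Let $\mathcal V\subset[0,1]^n$. A set of coordinates is *$\eta$-shattered* if there are levels $a_i$ such that, for every choice of signs $s_i$, some $v\in\mathcal V$ satisfies $s_i(v_i-a_i)\ge\eta$ on all those coordinates.

We use the following result of [1]; see also [2, Th. 12.8]. Let $0<\eta<1/2$ and $m\ge1$. If no set of more than $m$ coordinates is $(\eta/8)$-shattered, then $\mathcal V$ is a union of at most $\exp\{Cm\log^2(n/\eta)\}$ sets of $l_\infty$ diameter at most $\eta$.

*Lemma 3.1:* Let $f_1,\dots,f_n:[-1,1]^d\to[0,1]$ be convex and 1-Lipschitz, and let $0<\eta<1/2$. The probability measures on $[-1,1]^d$ can be divided into at most $\exp\{C\eta^{-\gamma}\log^3(n/\eta)\}$ classes, within each of which the integral of every $f_i$ varies by at most $\eta$.

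*Proof:* Apply the cited result to the vectors of integrals. It suffices to show that if $f_1,\dots,f_m$ are $\eta$-shattered, then $m\le C\eta^{-\gamma}\log(1/\eta)$. We may assume that $m$ is large. For $x\in\mathbb R^m$, subtracting the measures that realize the signs of $x$ and of $-x$ gives

$$\eta\|x\|_1\le\sup_t\Big|\sum_ix_if_i(t)\Big|.\tag{3}$$

Choose subgradients $\nabla f_i(t)$ of norm at most 1, and let $\bar\nabla(t)$ be their average over $i\le m$. Divide $[-2,2]^d$ into at most $m/(2d+2)$ cubes of diameter $h\le Cm^{-1/d}$. Group the points $t$ by the cube containing $t+\bar\nabla(t)$, and select one representative per group. Subgradients are monotone, so a point $t$ and its representative $t^*$ satisfy

$$\|t-t^*\|^2+\|\bar\nabla(t)-\bar\nabla(t^*)\|^2\le h^2 .$$

Put $r_i(t)=f_i(t)-f_i(t^*)-\nabla f_i(t^*)'(t-t^*)$. Convexity gives

$$0\le r_i(t)\le\big(\nabla f_i(t)-\nabla f_i(t^*)\big)'(t-t^*).$$

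Thus $r_i(t)\le2h$ and $\sum_ir_i(t)\le mh^2$, so $\sum_ir_i(t)^2\le2mh^3$.

The conditions $\sum_ix_if_i(t^*)=0$ and $\sum_ix_i\nabla f_i(t^*)=0$, imposed at all representatives, define a subspace of dimension at least $m/2$. Let $x$ be standard Gaussian on this subspace. Its coordinate variances are at most 1 and sum to at least $m/2$. Hence $\mathbb E\|x\|_1\ge m/C$.

For each $t$, the variable $\sum_ix_if_i(t)=\sum_ix_ir_i(t)$ is centered Gaussian with variance at most $2mh^3$. As a function of $t$, it is $\|x\|_1$-Lipschitz. Taking the maximum over an $m^{-3}$-net gives

$$\mathbb E\sup_t\Big|\sum_ix_if_i(t)\Big|\le Cm^{\frac12-\frac3{2d}}\sqrt{\log m}.$$

With (3), this yields $\eta\le Cm^{-1/\gamma}\sqrt{\log m}$. Since $\gamma<2$, the bound on $m$ follows. □

### B. Classes of Interchangeable Laws

An error of $\eta$ for each sensor could add up to $K\eta$. We therefore measure the error for each law against the local convexity of the test function, on the scales at which that law fluctuates.

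Fix an integer $M\ge2$, the grid $\Omega=M^{-1}\mathbb Z^d\cap[-M,M]^d$, and a convex 3-Lipschitz function $g$ on $\mathbb R^d$. Write

$$D_xg(\lambda)=g(\lambda+x)+g(\lambda-x)-2g(\lambda)\ge0 .$$

A *modulus* is a convex even function $\Psi:\mathbb R^d\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(2x)\le4\Psi(x)$. For a bounded number of terms with bounded coefficients $a_i$, these properties give

$$\Psi\Big(\sum_ia_ix_i\Big)\le C\sum_i\Psi(x_i).\tag{4}$$

For any random vector $Y$, the function $x\mapsto\sup_\lambda\mathbb E\,D_xg(\lambda+Y)$ is a modulus. The doubling property follows from

$$D_{2x}g(\lambda)=D_xg(\lambda+x)+2D_xg(\lambda)+D_xg(\lambda-x).$$

*Lemma 3.2:* Every law $\nu$ on $\Omega$ is a mixture of at most $C\log M$ pieces, with weights $p_j$, as follows. Piece $j$ is the image of a probability measure $\rho_j$ on $[-1,1]^d$ under a map

$$Q_j(t)=z_j+\sum_{a=1}^dt_ax_{ja},\qquad z_j\in\Omega,\quad x_{ja}\in\Omega-\Omega .$$

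For every modulus $\Psi$ and independent $\zeta,\zeta^*$ with law $\nu$,

$$\sum_jp_j\sum_a\Psi(x_{ja})\le C\,\mathbb E\Psi(\zeta-\zeta^*).\tag{5}$$

For rational $\nu$, the mixture can be computed in time polynomial in $M$ and the length of $\nu$.

*Proof:* Remove the mass of $\nu$ in rounds. Let $r$ be the affine dimension of the remaining support. Choose $r+1$ support points that span a simplex of maximum $r$-dimensional volume. Remove equal masses from its vertices until one is exhausted. There are at most $|\Omega|$ rounds.

While $r$ is constant, the affine hull is constant and the volumes do not increase. They lie between $M^{-C}$ and $M^C$, because the vertices belong to $\Omega$. (A single point has volume 1.) Group the rounds by $r$ and by the integer part of the binary logarithm of the volume. The mass removed in one group forms one piece.

Let $z_j$ be a vertex of the first simplex in group $j$. Let the $x_{ja}$ be the edges leaving it, padded with zero vectors. By maximality and Cramer's rule, every point of the piece has coordinates $t_a\in[-1,1]$.

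Now take any simplex $v_0,\dots,v_r$ of the group. In these coordinates its edge matrix has entries at most 2 and determinant at least $1/2$ in absolute value. The inverse matrix is therefore bounded. By (4), for every $z\in\mathbb R^d$,

$$\Psi(x_{ja})\le C\sum_{i=0}^r\Psi(v_i-z).$$

Multiply by the mass removed, sum over all rounds, and average over $z=\zeta^*$. This gives (5). □

Break ties in this procedure by a fixed rule, and define

$$w_j(\lambda)=\sum_aD_{2d\,x_{ja}}g(\lambda+z_j),\qquad w_\nu(\lambda)=\sum_jp_jw_j(\lambda).$$

Fix $0<\eta<1/2$. The laws $\nu,\tilde\nu$ of $\zeta,\tilde\zeta$ are called *close* if, for all $\lambda\in\Omega$,

$$|\mathbb Eg(\lambda+\zeta)-\mathbb Eg(\lambda+\tilde\zeta)|\le\eta\min\{w_\nu(\lambda),w_{\tilde\nu}(\lambda)\}+\frac1M .\tag{6}$$

*Lemma 3.3:* The laws on $\Omega$ can be divided into at most $\exp\{C\eta^{-\gamma}\log^4(M/\eta)\}$ classes whose members are pairwise close.

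*Proof:* First classify laws by their lists of maps $Q_j$, and by the weights $p_j$ and the means of the $\rho_j$ to precision $M^{-C_1}$, where $C_1$ is a large constant. This gives at most $\exp\{C\log^2M\}$ classes. Within one of them, write for $t\in[-2,2]^d$

$$g(\lambda+Q_j(t))-g(\lambda)=\ell_{j\lambda}(t)+w_j(\lambda)f_{j\lambda}(t),\tag{7}$$

where $\ell_{j\lambda}$ is an affine function supporting the left side at $t=0$.

The remainder is convex and nonnegative. It is at most $w_j(\lambda)$ at the points of the coordinate axes at distance $2d$ from the origin, whose convex hull contains $[-2,2]^d$. Hence $0\le f_{j\lambda}\le1$ on $[-2,2]^d$, where we take $f_{j\lambda}=0$ if $w_j(\lambda)=0$. By convexity, $f_{j\lambda}$ is 1-Lipschitz on $[-1,1]^d$.

For each $j$, refine the classification by applying Lemma 3.1 to $\rho_j$ and the functions $f_{j\lambda}$, $\lambda\in\Omega$. The number of classes is then as stated.

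Compare two laws in one class by integrating (7), first using the weights of $\nu$ for both. The remainders contribute a difference of at most $\eta w_\nu(\lambda)$. The slopes of $\ell_{j\lambda}$ and the left side of (7) are bounded by $CM$. Thus the affine terms and the correction of the weights contribute at most $CM^{1-C_1}\log M\le1/M$. The same argument applies with the two laws interchanged. □

### C. Exchanging All Terms of a Sum

Let $\zeta_1,\dots,\zeta_n$ be independent and finitely supported, and put $\sigma^2=\sum_l\mathbb E\|\zeta_l-\mathbb E\zeta_l\|^2$. Let $\zeta_l^*$ be independent copies. The next lemma shows that each term is smoothed by the others. Its sign-flipping identity is familiar from bounds on the influences of threshold functions.

*Lemma 3.4:* The moduli $\Psi_l(x)=\sup_\lambda\mathbb E\,D_xg(\lambda+\sum_{j\ne l}\zeta_j)$ satisfy

$$\sum_l\mathbb E\Psi_l(\zeta_l-\zeta_l^*)\le C\sigma\log(2n).$$

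*Proof:* Put $x_j=(\zeta_j-\zeta_j^*)/2$, and let $s_j$ be independent uniform signs. The vector $(\zeta_j+\zeta_j^*)/2+s_jx_j$ has the law of $\zeta_j$. Define the random modulus

$$\Phi_l(x)=\sup_\lambda\mathbb E_s\,D_xg\Big(\lambda+\sum_{j\ne l}s_jx_j\Big).$$

Then $\Psi_l(x)\le\mathbb E\Phi_l(x)$, and $x_l$ is independent of $\Phi_l$. Hence $\mathbb E\Psi_l(2x_l)\le4\mathbb E\Phi_l(x_l)$. Put $r^2=\sum_j\|x_j\|^2$, so that $\mathbb Er\le\sigma$. It suffices to prove, for fixed vectors $x_j$, that

$$\sum_l\Phi_l(x_l)\le Cr\log(2n).\tag{8}$$

Discard zero vectors and divide the remaining indices into layers $B_1,B_2,\dots$. Each layer indexes a maximum volume basis of the span of the vectors not yet used, chosen from among them. A layer has at most $d$ elements. Every vector in a later layer is a combination of that basis with coefficients in $[-1,1]$.

Fix $\lambda$ and $l\in B_{t+1}$, and put $Y=\sum_{j\ne l}s_jx_j$. Let $\nabla$ be a subgradient of $g$ at $\lambda+Y$, and define

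$$R(x)=g(\lambda+Y+x)-g(\lambda+Y)-\nabla'x .$$

This function is convex and nonnegative, and $R(0)=0$. Flipping one sign preserves the law of $Y$. Therefore

$$\mathbb E_s\sum_{j\ne l}R(-2s_jx_j)=2\,\mathbb E_s\nabla'Y\le6r.\tag{9}$$

For each $q\le t$, write $x_l=\sum_{j\in B_q}a_jx_j$ with $|a_j|\le1$. Call layer $q$ *good* if $a_js_j\le0$ for all $j\in B_q$. In that case $x_l/d$ lies in the convex hull of $0$ and the vectors $-2s_jx_j$, $j\in B_q$, so

$$R(x_l/d)\le\sum_{j\in B_q}R(-2s_jx_j).$$

The layers are good independently, each with probability at least $2^{-d}$. By Chebyshev's inequality, at least $\max\{1,2^{-d-1}t\}$ of them are good, except with probability at most $C/(t+1)$. On the exceptional event use $R(x_l/d)\le6r$. Otherwise average over the good layers and use (9). This gives $\mathbb E_sR(x_l/d)\le Cr/(t+1)$.

The same bound holds for $-x_l$. Since $D_xg(\lambda+Y)=R(x)+R(-x)$, we obtain $\Phi_l(x_l)\le C\Phi_l(x_l/d)\le Cr/(t+1)$. Summing over the layers proves (8). □

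*Theorem 3.5:* Let $\zeta_1,\dots,\zeta_n,\tilde\zeta_1,\dots,\tilde\zeta_n$ be independent, with the laws of $\zeta_l$ and $\tilde\zeta_l$ close for every $l$. Suppose that every sum using at most one of $\zeta_l,\tilde\zeta_l$ for each $l$ takes values in $\Omega$. Then

$$\Big|\mathbb Eg\Big(\sum_l\zeta_l\Big)-\mathbb Eg\Big(\sum_l\tilde\zeta_l\Big)\Big|\le C\eta\,\sigma\log^2(2n)+\frac nM .$$

*Proof:* Replace the terms one at a time. Let $U$ index the terms not yet replaced. Lemma 3.4, applied to these terms alone, gives an $l\in U$ with

$$\mathbb E\Psi_l(\zeta_l-\zeta_l^*)\le C\sigma\log(2n)/|U| .$$

Replace this term next, and apply (6) with $\lambda$ equal to the sum of all other current terms. The terms already replaced contribute an independent translation, which is covered by the supremum in $\Psi_l$. By (4) and (5), the expectation changes by at most

$$\eta\sum_jp_j\sum_a\Psi_l(2d\,x_{ja})+\frac1M\le\frac{C\eta\,\sigma\log(2n)}{|U|}+\frac1M .$$

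Sum over $|U|=n,\dots,1$. □

### D. Selecting One Sensor Set

*Theorem 3.6:* Let $F(v)=\min_{\beta\in\Gamma}\beta'v$ for a finite set $\Gamma\subset[0,1]^S$. Let $\pi\in\mathcal P$ and $c_1,\dots,c_L\in[0,1]$, with all data rational, and put

$$V(u)=\sum_{l\in u}c_l+\sum_yF(b_u(y)\circ\pi).$$

For $0<\delta<1/4$, one can find a set of $K$ sensors that minimizes $V$ to within $\delta$, and compute its value to within $\delta$. The time is polynomial in the length of the data, multiplied by $\exp\{C\delta^{-\gamma}\log^C(K/\delta)\}$.

*Proof:* It suffices to achieve error $C\delta$. Set

$$\Lambda=\lceil\log(K/\delta)\rceil,\qquad M=\lceil S(K/\delta)^2\rceil,\qquad\eta=\delta/\Lambda^5 .$$

*Step 1) Bound the likelihood ratios.* Mix each sensor's output law in each state, with weight $1/M$, with its average over the states. Delete outputs of probability zero. This changes $V$ by at most $2K/M$, and all likelihood ratios are now at most $SM$.

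*Step 2) Group the states.* Let

$$h_l(i,j)=1-\sum_y\sqrt{b_{li}(y)b_{lj}(y)},\qquad H_u(i,j)=\sum_{l\in u}h_l(i,j).$$

The *tag* of a sensor lists $c_l$ and all $h_l(i,j)$, each approximated to within $1/M$ by a multiple of $1/M$. The tag of a set is the sum of the tags of its members. Sets of at most $K$ sensors have at most $M^C$ tags.

Let $u^*$ be optimal. Join states $i,j$ when $H_{u^*}(i,j)\le\Lambda$, and call the connected components *clusters*. The algorithm tries all partitions of the states, so one trial uses these clusters. Since $\sqrt{H_{u^*}}$ satisfies the triangle inequality, every $K$-set $u$ with the tag of $u^*$ has

$$H_u(i,j)\le S^2\Lambda+1\quad\text{within each cluster.}\tag{10}$$

In any trial, call a $K$-set *separating* if its tag has an entry of at least $\Lambda-1$ for each pair of states in different clusters. In the correct trial, $u^*$ is separating.

Let $v_E$ be the restriction of $v$ to cluster $E$, padded with zeros. Then

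$$0\le F(v)-\sum_EF(v_E)\le\sum_{i,j\text{ in different clusters}}\sqrt{v_iv_j}.\tag{11}$$

The first inequality is superadditivity. For the second, keep only the cluster containing the largest coordinate of $v$, and use the Lipschitz bound on $F$. For separating $u$ and $v=b_u(y)\circ\pi$, the right side of (11) sums over $y$ to at most $S^2e^{2-\Lambda}\le C\delta$.

*Step 3) Express the cost through convex functions.* Fix a state $i$ with $\pi(i)>0$, in cluster $E$. Index $\mathbb R^d$ by the states other than $i$, and set $\lambda_i=0$. Let $p(\lambda)$ be the probability vector on $E$ proportional to $\pi(j)e^{\lambda_j}$. Define

$$g_i^+(\lambda)=\log\sum_{j\in E}\pi(j)e^{\lambda_j},\qquad g_i^-(\lambda)=g_i^+(\lambda)-F(p(\lambda)).$$

Both functions are 2-Lipschitz and convex. For $g_i^-$, note that it is the maximum over $\beta\in\Gamma$ of $g_i^+-\beta'p$, whose second derivative in direction $x$ is

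$$\sum_jp_j\,(1-\beta_j+\beta'p)\,(x_j-x'p)^2\ge0 .$$

Take the maximum of accurately rounded tangent planes at the points of $\Omega$. This replaces each $g_i^\pm$ by a rational, piecewise linear, convex, 3-Lipschitz function, with error at most $1/M$ on $\Omega$. We keep the same names.

Draw $y$ from sensor $l$ in state $i$. For $j\in E\setminus\{i\}$, let coordinate $j$ of $\zeta_l^i$ be $\log(b_{lj}(y)/b_{li}(y))$, approximated to within $1/M$ by a multiple of $1/M$. Set its other coordinates to zero. For $|u|\le K$, the independent sum $\zeta_u^i=\sum_{l\in u}\zeta_l^i$ lies in $\Omega$, and its law can be computed by convolution. By (11) and Bayes' rule, every separating set has $|V(u)-\tilde V(u)|\le C\delta$, where

$$\tilde V(u)=\sum_{l\in u}c_l+\sum_{i:\pi(i)>0}\pi(i)\,\mathbb E\big[g_i^+(\zeta_u^i)-g_i^-(\zeta_u^i)\big].\tag{12}$$

An exact log-likelihood ratio $z=\log(b_{lj}/b_{li})$ satisfies $\mathbb E(1-e^{z/2})^2=2h_l(i,j)$ in state $i$. Since $|z|\le C\Lambda$, we also have $|z|\le C\Lambda|1-e^{z/2}|$. In the correct trial, (10) therefore gives

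$$\sum_{l\in u}\mathbb E\|\zeta_l^i\|^2\le C\Lambda^3\tag{13}$$

for every $K$-set $u$ with the tag of $u^*$.

*Step 4) Build short lists.* Call two sets *interchangeable* if their tags agree and, for every function $g_i^\pm$, their laws of $\zeta^i_u$ are close. This can be tested exactly. For each interval $\mathcal I\subset\{1,\dots,L\}$ and each $n\le K$, compute a list of $n$-element subsets of $\mathcal I$ as follows.

> **Sensor Set Selection Algorithm**
>
> *Candidates:* For $n=1$, take all singletons. For $n>1$, split $\mathcal I$ into two intervals in every possible way. Unite each listed set of size $\lfloor n/2\rfloor$ in the first with each listed set of size $\lceil n/2\rceil$ in the second.
>
> *Pruning:* Scan the candidates. List one only if it is not interchangeable with a set already on this list.
>
> *Output:* Over all partitions of the states, return the separating listed $K$-set with the least $\tilde V$.

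By Lemma 3.3, every list has at most $\exp\{C\eta^{-\gamma}\Lambda^4\}$ members. There are at most $KL^2$ lists, so the running time is as stated.

For correctness, sort $u^*$ and halve it recursively. This gives a binary tree of depth at most $C\Lambda$, with a matching subdivision of $\{1,\dots,L\}$ into intervals. Process the tree from the deepest level upward. At each node of the current level, the current subset is a candidate. Replace all these subsets by interchangeable listed sets.

The intervals at one level are disjoint, so the whole set still has $K$ elements. Its tag is unchanged, so (13) continues to hold. Apply Theorem 3.5 to the sums over the replaced subsets, treating each untouched sensor as replaced by itself. Each expectation in (12) changes by at most $C\eta\Lambda^{7/2}+K/M$ per level. Equal tags give usage costs within $2K/M$.

The root list thus contains a separating set $u$ with $\tilde V(u)\le\tilde V(u^*)+C\delta$. Since $\tilde V$ is within $C\delta$ of $V$ on separating sets in every trial, the output is as required. □

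### E. Dynamic Programming Recursion

*Proof of Theorem 2.1:* Put $\delta=\epsilon/(C_2N)$ for a large constant $C_2$. Choose a rational grid in $\mathcal P$, of size polynomial in $W/\delta$, that is a $(\delta/W)$-net in the $l_1$ norm.

Given numbers $t_k(q)$ at the grid points $q$, let $\tilde J_k(v)$ be the minimum of $\beta'v$ over all $\beta\in(\delta\mathbb Z\cap[0,2W])^S$ with $\beta'q\ge t_k(q)$ for every $q$. Suppose that $|t_k-J_k|\le e\le1$ on the grid. Then

$$|\tilde J_k-J_k|\le e+C\delta\quad\text{on }\mathcal P.\tag{14}$$

The lower bound follows from the Lipschitz property. For the upper bound, add $e$ to each coordinate of a supporting vector of $J_k$ and round upward.

Start with $t_N(q)=\alpha_NG(q)$. For $k<N$, apply Theorem 3.6 at each grid point with

$$F=\frac{\tilde J_{k+1}}{2W},\qquad\pi=A'q,\qquad c_l=\frac{c_k(l)'q}{2W},$$

and accuracy $\delta/(2W)$. Store the set returned. Let $t_k(q)$ be $\alpha_kG(q)$ plus $2W$ times the value returned. By (2) and (14), induction gives $|\tilde J_k-J_k|\le C(N-k+1)\delta$.

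The policy uses the set stored at the grid point nearest to $\pi_k$. For that set, the bracket in (2), with $\tilde J_{k+1}$ in place of $J_{k+1}$, is at most $\tilde J_k(\pi_k)+C\delta$. Summing over time bounds the cost of the policy by $\tilde J_0(\pi_0)+CN\delta\le J_0(\pi_0)+\epsilon$. The running time follows because $\delta/(2W)$ has order $\epsilon/N^2$. □

## IV. LOWER BOUND FROM A CURVED SWITCHING SURFACE

Fix $K\ge2$, and take $N=2$, $A=I$ and all $\alpha_k=1$. We first use sensors with continuous outputs and quantize them at the end. Let $B(r)$ be the ball of radius $r$ about the origin of $\mathbb R^d$. The notation $x\asymp y$ means that $x/y$ lies between positive constants.

### A. Sensors and the Switching Surface

For $\lambda\in\mathbb R^d$, put $v(\lambda)=(e^{\lambda_1},\dots,e^{\lambda_d},1)'$ and $Z(\lambda)=\|v(\lambda)\|_1$. For a homogeneous function $F$, write $F(\lambda)$ for $F(v(\lambda))$.

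Let $\xi=(\kappa,\dots,\kappa)'$, and let $\pi_0$ be proportional to $v(-5\xi)$. Choose the integer $\kappa\ge3K+2$ large enough that $G(\pi_0)\le0.1$. Fix a standard smooth bump $0\le\omega\le1$ that equals 1 on $B(2)$ and vanishes outside $B(3)$.

A pair of Lipschitz functions $(f,g)$ is *admissible* if both vanish outside $B(2)$ and are bounded by 1 in absolute value. It defines the nonnegative measure

$$\rho(d\zeta)=(1-\theta)\delta_0(d\zeta)+\theta\kappa_0\big[(\omega+f)(\zeta-2\xi)+(\omega+g)(\zeta-3\xi)\big]d\zeta .\tag{15}$$

Here $\delta_0$ is the unit mass at the origin and $0<\theta<1$. The constant $\kappa_0>0$ is small enough that $\int v_i\,d\rho\le1$ for all $i$, all $\theta$ and all admissible pairs.

The corresponding sensor is free. In state $i$ it outputs $\zeta$ with probability $v_i(\zeta)\rho(d\zeta)$. With the remaining probability it announces the state. If $F$ is homogeneous and vanishes at the vertices of $\mathcal P$, its unnormalized expectation after this measurement is

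$$\mathcal TF(\lambda)=\int F(\lambda+\zeta)\,\rho(d\zeta).$$

These operators commute. Write $\mathcal T_u$ for their product over a set $u$, and $\mathcal T_0$ for the operator with $f=g=0$.

There is also one noiseless sensor, with price $c$. Define

$$H=\mathcal T_0^KG,\qquad\psi=\max\{H-cZ,0\},\qquad\mathcal D=\{H>cZ\}.$$

If all free sensors had $f=g=0$, then $\mathcal D$ would be the region where the last measurement should use the noiseless sensor, and $\psi$ would be the saving.

*Lemma 4.1:* There are rational $c\in(0.4,1)$ and $\theta\in(0,1)$ with the following properties. The set $\mathcal D$ is a nonempty convex subset of $B(1)$. Its boundary is smooth, with nonzero Gaussian curvature if $d\ge2$, and $\nabla(H-cZ)\ne0$ there. The Fourier transform of $\psi$ satisfies

$$|\hat\psi(t)|\le C\|t\|^{-(d+3)/2}.\tag{16}$$

*Proof:* The map $v/Z$ is a diffeomorphism onto the relative interior of $\mathcal P$, and

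$$G/Z=1-1/S-\|v/Z-\mathbf 1/S\|^2 .$$

Thus $G/Z$ has negative definite Hessian on the closure of some open ball $U\subset B(1)$ about the origin. Take $c<1-1/S$ so close to $1-1/S$ that $\{G/Z\ge c\}\subset U$.

Superadditivity gives $H\le G$, so the closure of $\mathcal D$ lies in $U$. The function $H$ is smooth and tends to $G$ in $C^2(\overline U)$ as $\theta\to0$. For small $\theta$, the function $H/Z$ therefore exceeds $c$ at the origin and has negative definite Hessian on $\overline U$. This proves the geometric assertions.

The Fourier transform of a smooth density on a compact hypersurface of nonzero Gaussian curvature is $O(\|t\|^{-(d-1)/2})$ [20, Ch. VIII, Sec. 3.1]. For $d=1$ this is trivial. Integrate $\int_{\mathcal D}(H-cZ)e^{-\mathrm it'\lambda}d\lambda$ by parts $d+3$ times in the direction of $t$. Each integration gives a factor $\|t\|^{-1}$ and a boundary term. The first boundary term vanishes because $H=cZ$ on $\partial\mathcal D$. The other boundary terms and the final volume integral are $O(\|t\|^{-(d+3)/2})$. □

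### B. A Code Read by the Switching Surface

Define the symmetric operator

$$\mathcal Cf(y)=\int\psi(x+y)f(x)\,dx,$$

and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product.

*Lemma 4.2:* For all small rational $h>0$, there are a number $\tau\asymp h^{(d+3)/2}/\log(1/h)$ and a distribution on admissible pairs with the following properties.

i) For every smooth $\varphi$, each sample satisfies
$$|\langle f,\varphi\rangle|+|\langle g,\varphi\rangle|\le Ch^{d+3}\|\varphi\|_{C^{2d+6}(B(2))}.$$

ii) Except with probability $\exp\{-h^{-d}/C\}$, independent samples $(f,g)$ and $(\tilde f,\tilde g)$ satisfy
$$|\langle\mathcal Cf,g\rangle-\tau|\le\frac{\tau}{10K^4},\qquad|\langle\mathcal Cf,\tilde g\rangle|\le\frac{\tau}{10K^4}.$$

When $1/h$ is an integer, a sample can be drawn in expected time polynomial in $1/h$.

*Proof:* Take a standard smooth radial bump $\chi_0$ supported in $B(1/2)$. Put $\chi=\Delta^{d+3}\chi_0$, where $\Delta$ is the Laplacian, and scale $\chi_0$ so that $\max|\chi|=1$. Let $z$ range over the $D\asymp h^{-d}$ points of $h\mathbb Z^d\cap B(1/2)$. For $s\in\mathbb R^D$, set

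$$f(x)=\sum_zs_z\,\chi\Big(\frac{x-z}h\Big).$$

The summands have disjoint supports, up to their boundaries. Moreover,

$$\mathcal Cf(y)=\sum_zs_z\,\phi(y+z),\qquad\phi(y)=h^d\int\psi(y+hx)\chi(x)\,dx .$$

We need three estimates.

*Step 1) A pointwise bound.* Since $\psi$ is Lipschitz and $\int\chi=0$, we have $|\phi|\le Ch^{d+1}$. At distance more than $h$ from $\partial\mathcal D$, integration by parts gives $|\phi|\le Ch^{3d+6}$. At most $Ch^{1-d}$ of the points $y+z$ lie within $h$ of $\partial\mathcal D$. Hence

$$\sum_z\phi(y+z)^2\le Ch^{d+3}\quad\text{for all }y.\tag{17}$$

*Step 2) A lower bound on the energy.* Let $p\in\partial\mathcal D$ have inward unit normal $n$. Taylor's theorem and the radial symmetry of $\chi$ give, uniformly in $p$ and $|r|\le1$,

$$\phi(p+hrn)=h^{d+1}\|\nabla(H-cZ)(p)\|\,q(r)+O(h^{d+2}),$$

where $q(r)=\int\max\{r+x_1,0\}\chi(x)\,dx$. The second derivative of $q$ is a one-dimensional marginal of $\chi$. This marginal is not identically zero, because its Fourier transform is the restriction to an axis of the nonzero radial function $\hat\chi$. Thus $|q|$ is bounded away from zero on some subinterval of $[-1,1]$. It follows that $|\phi|\ge h^{d+1}/C$ on a shell of volume at least $h/C$, so

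$$\|\phi\|_{L^2}^2\ge h^{2d+3}/C.\tag{18}$$

*Step 3) An operator bound.* Define $f_0$ like $f$, with $\chi_0$ in place of $\chi$. Then $f=(h^2\Delta)^{d+3}f_0$, and both functions have $L^2$ norm at most $Ch^{d/2}\|s\|$. By (16),

$$|\hat\psi\hat f|\le Ch^{(d+3)/2}|\hat f|\ \text{ for }\|t\|\ge1/h,\qquad|\hat\psi\hat f|\le Ch^{(d+3)/2}|\hat f_0|\ \text{ for }\|t\|\le1/h .$$

Plancherel's theorem gives

$$\|\mathcal Cf\|_{L^2}^2\le Ch^{2d+3}\|s\|^2.\tag{19}$$

Let $\Sigma$ be the Gram matrix of the functions $\phi(\cdot+z)/\|\phi\|_{L^2}$. It has unit diagonal. By (18) and (19), its operator norm is at most $C$.

*Step 4) Sampling.* Choose the $s_z$ as independent uniform signs, and put $\Theta=h^{(d+3)/2}\log(1/h)$. The function $\mathcal Cf$ is $C$-Lipschitz and supported in $B(2)$. Apply Hoeffding's inequality with (17) on a grid of mesh $h^{d+3}$. For small $h$, it gives $\sup|\mathcal Cf|\le\Theta/2$ with probability at least $1/2$. Resample until numerical evaluation on this grid certifies that $\sup|\mathcal Cf|\le\Theta$. Then set

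$$g=\mathcal Cf/\Theta,\qquad\tau=D\|\phi\|_{L^2}^2/\Theta .$$

The pair $(f,g)$ is admissible, and $\tau$ has the stated order by (18) and (19). Property i) follows by integrating $f=(h^2\Delta)^{d+3}f_0$ by parts, using also $\langle g,\varphi\rangle=\langle f,\mathcal C\varphi\rangle/\Theta$.

For ii), we have $\langle\mathcal Cf,g\rangle=\tau\,s'\Sigma s/D$ and $\langle\mathcal Cf,\tilde g\rangle=\tau\,s'\Sigma\tilde s/D$. For unconditioned signs, the Hanson–Wright inequality [17] states that

$$\Pr\{|s'\Sigma s-\operatorname{tr}\Sigma|>x\}\le2\exp\Big\{-\frac1C\min\Big(\frac{x^2}{\|\Sigma\|_F^2},\frac x{\|\Sigma\|_{\rm op}}\Big)\Big\}.$$

Here $\operatorname{tr}\Sigma=D$ and $\|\Sigma\|_F^2\le CD$. With $x=D/(10K^4)$, the probability is at most $2e^{-D/C}$. Hoeffding's inequality gives the same bound for $|s'\Sigma\tilde s|>x$, because $\|\Sigma s\|^2\le CD$. Resampling multiplies these probabilities by at most 4. □

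### C. Reduction From Satisfiability

*Proof of Theorem 2.2:* Choose $K>3a/a_0$ with $K\ge2$. Take a 3-CNF formula with $m$ clauses, where $m$ is large.

*Step 1) Construct the sensors.* Divide the clauses into $K$ groups of size at most $\lceil m/K\rceil$. Create one free sensor for each group $i$ and each assignment to its variables that satisfies its clauses. If some group has no such assignment, the formula is unsatisfiable and we stop.

Call two sensors *compatible* if they come from different groups and agree on their common variables. Let $E(u)$ count the compatible pairs in a set $u$. The formula is satisfiable exactly when some $K$-set has $E(u)=\binom K2$.

For a sensor $l$ of group $i$ and for $j\ne i$, let the *label* $[l,j]$ consist of the set $\{i,j\}$ and the values that $l$ gives to the variables shared by groups $i$ and $j$. Draw one pair from Lemma 4.2 independently for each distinct label. There are $2^{O(m)}$ labels. We can therefore choose $h$, with $1/h$ an integer and $h^{-d}\asymp m$, so that property ii) holds for all labels and all pairs of distinct labels with probability at least $0.99$. Assume that it does.

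Give sensor $l$ of group $i$ the admissible pair

$$f_l=\frac1K\sum_{j>i}f_{[l,j]},\qquad g_l=\frac1K\sum_{j<i}g_{[l,j]} .$$

The sums $f_l$ and $g_{\tilde l}$ share a label exactly when $l$ and $\tilde l$ are compatible and $l$ is in the earlier group. They then share just one label. For any $K$-set $u$ of free sensors, expanding into at most $K^4$ terms gives

$$\Big|K^2\sum_{l\ne\tilde l\in u}\langle\mathcal Cf_l,g_{\tilde l}\rangle-\tau E(u)\Big|\le\frac\tau{10},\tag{20}$$

where the sum is over ordered pairs.

*Step 2) Evaluate the second decision.* Let $\varphi$ be a fixed smooth function. Replace the factors of $\mathcal T_u$ by $\mathcal T_0$ one at a time. The other factors are convolutions with measures of bounded support and mass at most 1, so they preserve local bounds on derivatives. Property i) gives

$$\mathcal T_u\varphi=\mathcal T_0^K\varphi+O(h^{d+3}),\tag{21}$$

uniformly in $u$ and on bounded sets. On bounded sets, with the inner minimum over $K$-sets of free sensors, we obtain

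$$J_1=G+\min\Big\{cZ,\ \min_u\mathcal T_uG\Big\}=G+H-\psi+O(h^{d+3}).\tag{22}$$

Also, $J_1$ vanishes at the vertices of $\mathcal P$.

*Step 3) Evaluate the first decision.* Using the noiseless sensor first adds $c>0.4$ to the initial error $G(\pi_0)$. Using free sensors twice adds at most $2G(\pi_0)\le0.2$. So an optimal first set consists of free sensors. Starting with such a set $u$ and continuing optimally costs

$$Q(u)=G(\pi_0)+\mathcal T_uJ_1(-5\xi)/Z(-5\xi).$$

By (21), the smooth part $G+H$ of (22) contributes the same amount for every $u$, up to $O(h^{d+3})$. It remains to evaluate $\mathcal T_u\psi(-5\xi)$.

Suppose that $n_2$ outputs fall near $2\xi$, that $n_3$ fall near $3\xi$, and that the others are zero. The resulting point is within $3K$ of $(2n_2+3n_3-5)\xi$. It can lie in the support of $\psi$ only if $2n_2+3n_3=5$, that is, only if $n_2=n_3=1$. Hence

$$\mathcal T_u\psi(-5\xi)=\theta^2\kappa_0^2(1-\theta)^{K-2}\sum_{l\ne\tilde l\in u}\big\langle\mathcal C(\omega+f_l),\,\omega+g_{\tilde l}\big\rangle .$$

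The function $\mathcal C\omega$ is smooth, so the terms containing exactly one $\omega$ are $O(h^{d+3})=o(\tau)$. By (20), for large $m$,

$$\big|Q(u)-J^\circ+\kappa_1\tau E(u)\big|\le0.2\,\kappa_1\tau,\tag{23}$$

where

$$J^\circ=G(\pi_0)+\frac{\mathcal T_0^K(G+H-\psi)(-5\xi)}{Z(-5\xi)},\qquad\kappa_1=\frac{\theta^2\kappa_0^2(1-\theta)^{K-2}}{K^2Z(-5\xi)} .$$

Consider the threshold $J^\circ-\kappa_1\tau\big(\binom K2-\frac12\big)$. If the formula is satisfiable, the optimal cost is at least $0.3\kappa_1\tau$ below it. Otherwise the optimal cost is at least $0.3\kappa_1\tau$ above it. Choose a rational $\epsilon\in[\kappa_1\tau/20,\ \kappa_1\tau/10]$. Then

$$\epsilon\asymp m^{-1/\gamma}/\log m.\tag{24}$$

*Step 4) Make the instance finite.* Merge the outputs $\zeta$ within each cube of a grid of side $\epsilon^2$. Within a cube, the conditional laws of $\zeta$ in different states are within $O(\epsilon^2)$ in total variation. The merged and original sensors can therefore simulate one another up to that error. Next round the prior and each output law to rational laws, with total variation error at most $\epsilon^2$.

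Regard the state estimates as decisions. Then (1) is the minimum expectation of a bounded loss and involves $2K$ sensor outputs. Hence the optimal cost following each first choice changes by only $O(\epsilon^2)$.

Each sensor now has polynomially many outputs in $m$. Their probabilities, and the numbers $J^\circ$ and $\tau$, are obtained from integrals of fixed dimension over bounded sets. The integrands have polynomially bounded Lipschitz constants, so Riemann sums give the required precision in polynomial time per number. The whole instance has length $P\le2^{3m/K}m^{O(1)}$ and is built within the same bound on expected time.

*Step 5) Conclude.* An estimate of the optimal cost to within $\epsilon$ decides satisfiability. Since $\gamma<2$, (24) gives $\epsilon^{-\gamma}/\log^2(1/\epsilon)=o(m)$. An algorithm as in the theorem would thus decide the formula, with bounded error, in time $2^{3am/K+o(m)}$. Since $3a/K<a_0$, this contradicts randomized ETH. □

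*Remarks:*

1) The same lower bound applies to finding the first sensor set of a deterministic $\epsilon$-optimal policy. If the formula is satisfiable, (23) forces that set to spell out a satisfying assignment.

2) Curvature is used only through (16), in the proof of (19). It makes the $h^{-d}$ translates of $\phi$ behave like an orthogonal system, so that the code can carry on the order of $h^{-d}$ bits.

## V. CONCLUSIONS AND FUTURE WORK

For a fixed number of states, a fixed horizon and bounded stage costs, feedback scheduling of $K$ conditionally independent HMM sensors does not require enumerating the sensor sets. The enumeration can be replaced by a factor $\exp\{\epsilon^{-2(S-1)/(S+2)}\,\mathrm{polylog}(K/\epsilon)\}$. Under randomized ETH the power of $\epsilon$ in such a bound cannot be reduced, even for the mean square error cost over two steps.

Three questions remain open. The first is whether the powers of $\log K$ can be removed from the exponential. The second is the best dependence on the horizon. The third is whether a smaller exponent is possible when the number of sensors is polynomial in $1/\epsilon$.
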